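\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\RE}{\operatorname{Re}}
\newcommand{\IM}{\operatorname{Im}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sM}{\mathsf{M}}

\title{The Exact Exponential Cost of Fast State Transfer for Generic Single-Input Bilinear Quantum Systems in a Strong-Field Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

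\begin{document}
\maketitle

\begin{abstract}
This paper determines how fast a large generic single-input quantum system can be steered by a strong but finite control. The control operator has a Haar-distributed eigenbasis in dimension $d$ and a mildly regular random spectrum, as in the Gaussian unitary ensemble. The drift has spectral variance $v_d$, and its eigenvalues lie within polylogarithmically many standard deviations of their mean. Suppose that the $L^1$ norm of the control is at most $L$, where $\ln L$ lies between a large power of $\ln d$ and $d$ divided by such a power. We prove that the state-to-state control time is then asymptotic, in probability, to $\frac{\pi}{2}\sqrt{d/(v_d\ln L)}$. Equivalently, in this regime, controllability in time $T$ costs $\exp\big((\pi^2/4+o(1))\,d/(v_dT^2)\big)$. Below the control time, the optimal fidelity to all but a vanishing fraction of the targets is $\sin^2\big(T\sqrt{v_d\ln L/d}\big)+o(1)$. We also prove a speed limit of the same form, with an optimal constant, that holds for every single-input system.
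\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

\subsection{Control time under a budget on the control}

Let $A=i\diag(\lambda_1,\dots,\lambda_d)$ be a deterministic drift, whose eigenvalues may depend on $d$, and let $B\in\mathfrak u(d)$. We study the system
\begin{equation}\label{EQ_system}
\frac{d}{dt}\psi(t)=(A+u(t)B)\psi(t)
\end{equation}
on the unit sphere of $\mathbb C^d$. Controls are real and piecewise continuous, and they obey the budget $\int|u|\,dt\le L$.

The state-to-state control time $\tau_{SS}(L)$ is the supremum, over all pairs $(\psi,\varphi)$ of unit vectors, of the infimal time in which such a control steers $\psi$ exactly to $\varphi$. The cost of controllability in time $T$ is
\[
\mathcal C(T)=\inf\{L:\tau_{SS}(L)\le T\}.
\]
The optimal fidelity $F_{T,L}(\psi,\varphi)$ is the supremum of $|\langle\varphi,y\rangle|^2$ over the states $y$ that can be reached from $\psi$ in time at most $T$ with budget $L$.

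Estimates of the unconstrained time $\tau_{SS}(\infty)$ rest on the density of $\{e^{\theta B}:\theta\in\mathbb R\}$ in a maximal torus. They do not say how large the control has to be. Our question is how much speed a given budget buys when $B$ is generic and $d$ is large.

\subsection{Known bounds and the isotropic random framework}

Write $\bar\lambda_d$ and $v_d>0$ for the empirical mean and variance of $\lambda_1,\dots,\lambda_d$. For a unitarily invariant random $B$ and a drift satisfying a Lyapunov condition, Chambrion and Mendico \cite{CM} showed that, for large $d$ and with probability at least $1-\epsilon$,
\begin{equation}\label{EQ_known}
\frac{2-\epsilon}{\sqrt{v_d}}\le\tau_{SS}(\infty)\le C_\epsilon\frac{d^{3/2}}{\sqrt{v_d}}.
\end{equation}
The spectrum of $B$ enters their argument only through rational independence. With a finite budget, a quantitative hypothesis is needed.

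\begin{assumption}[Isotropic control operator]\label{ASS_B}
We have $B=iP\diag(\omega_1,\dots,\omega_d)P^\dagger$, where $P$ is Haar distributed on $U(d)$ and independent of $\omega$. There is a constant $\kappa>0$ such that each $\omega_j$ has, conditionally on the other eigenvalues, a density bounded by $d^\kappa$, and such that $\mathbb P(\max_j|\omega_j|\le d^\kappa)\to1$.
\end{assumption}

This holds for any bounded deterministic spectrum perturbed by independent uniform noise of size $d^{-\kappa}$. It also holds for the Gaussian unitary ensemble, normalized to have bounded spectrum, with randomly labelled eigenvalues. In that case the conditional density is the square of a unit vector in the span of the first $d$ rescaled Hermite functions, so it is $O(d^{3/2})$.

\subsection{Main results}

Define
\[
\ell=\Big\lceil\max\Big(\ln d,\ \max_k\frac{|\lambda_k-\bar\lambda_d|}{\sqrt{v_d}}\Big)\Big\rceil .
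\]
For spectra of the form $k^a$ with $a>0$, or $\ln k$, we have $\ell\sim\ln d$. Throughout, $C_0$ is a sufficiently large absolute constant.

\begin{assumption}[Strong-field regime]\label{ASS_L}
The budget $L=L_d$ satisfies $\ell^{C_0}\le\ln L\le d\,\ell^{-C_0}$.
\end{assumption}

In particular $\ell^{2C_0}\le d$, which is a quantitative form of the Lyapunov condition of \cite{CM}.

\begin{theorem}[Control time]\label{THE_time}
Under Assumptions \ref{ASS_B} and \ref{ASS_L},
\[
\tau_{SS}(L)\,\sqrt{\frac{v_d\ln L}{d}}\ \xrightarrow{\ \mathbb P\ }\ \frac\pi2\qquad\text{as }d\to\infty .
\]
\end{theorem}

\begin{corollary}[Cost of fast control]\label{COR_cost}
Under Assumption \ref{ASS_B}, if $T=T_d$ satisfies $\ell^{C_0}\le\sqrt{v_d}\,T\le\sqrt d\,\ell^{-C_0}$, then
\[
\frac{v_dT^2}{d}\,\ln\mathcal C(T)\ \xrightarrow{\ \mathbb P\ }\ \frac{\pi^2}{4}.
\]
\end{corollary}

Both statements follow from a description of the fidelity at every time. Let $\sigma$ be the uniform probability measure on the unit sphere.

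\begin{theorem}[Fidelity law]\label{THE_fidelity}
Suppose that Assumptions \ref{ASS_B} and \ref{ASS_L} hold. Fix $\alpha>0$ and $\eta>0$, and set
\[
T=\alpha\sqrt{\frac{d}{v_d\ln L}},\qquad F_\alpha=\sin^2\min(\alpha,\pi/2).
\]
With probability tending to $1$, the following statements hold.
\begin{enumerate}
\item For all $\psi$ and $\varphi$, we have $F_{T,L}(\psi,\varphi)\ge F_\alpha-\eta$. If $\alpha>\pi/2$, every $\psi$ can be steered exactly to every $\varphi$ in time at most $T$ with budget $L$.
\item For every $\psi$, we have $\sigma\{\varphi:F_{T,L}(\psi,\varphi)\ge F_\alpha+\eta\}\le\exp(-d\ell^{-13})$.
\end{enumerate}
\end{theorem}

These three results remain true if the budget is replaced by the amplitude constraint $|u|\le L\sqrt{v_d}$. A generic system therefore approaches a typical target like a resonantly driven two-level system with coupling $\sqrt{v_d\ln L/d}$, and no control does better.

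The last result needs no randomness in the system and no restriction on $L$.

\begin{theorem}[Universal speed limit]\label{THE_universal}
Let $d\ge2$ and let $A,B\in\mathfrak u(d)$ be arbitrary. Let $\Delta$ be half the diameter of the spectrum of $A$, and put $n_L=2d(2+L\|B\|)$. For all $\psi$, $T$ and $L$,
\[
\int\sqrt{F_{T,L}(\psi,\varphi)}\,d\sigma(\varphi)\le(\Delta T+2)\left(\sqrt{\frac{\ln n_L}{d-1}}+\frac2d\right).
\]
The inequality becomes false if its right-hand side is multiplied by any constant smaller than $1$.
\end{theorem}

\subsection{Illustrative example: the polynomial spectrum}

Let $\lambda_k=k^a$ with $a>0$. Then $v_d\sim d^{2a}/K_a^2$, where $K_a=\frac{a+1}{a}\sqrt{2a+1}$. The following statements hold in probability under Assumption \ref{ASS_B}.

\paragraph{Control in a fixed time.} For $a<1/2$ and fixed $T>0$,
\[
\ln\mathcal C(T)\sim\frac{\pi^2K_a^2}{4T^2}\,d^{1-2a}.
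\]
For $a>1/2$, the quasi-polynomial budget $\exp(\ell^{C_0})$ already makes the control time tend to zero.

\paragraph{The harmonic oscillator ($a=1$).} For $T=d^{-\gamma}$ with $1/2<\gamma<1$, we have $\ln\mathcal C(T)\sim3\pi^2/(dT^2)$.

\paragraph{Unbounded controls.} The largest budget allowed by Assumption \ref{ASS_L} gives $\tau_{SS}(\infty)\le d^{-a}(\ln d)^{C_0}$. The lower bound in \eqref{EQ_known} is thus correct up to a power of $\ln d$, and the control time vanishes for every $a>0$. This was proved for $a>3/2$ in \cite{CM} and conjectured for $a=3/2$ in \cite{CM2}.

\subsection{Contribution and position with respect to the literature}

The interaction picture with respect to a fast control goes back to \cite{KBG,AC}. Constructive upper bounds for unbounded controls, based on coupling graphs, appear in \cite{LABR,Flux}. They are evaluated for random systems in \cite{CM,CM2}, which are the works closest to this one.

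Boscain, Chambrion and Sigalotti \cite[Question 3]{BCS} asked for the minimal transfer time under a bound on the $L^1$ norm of the control. Speed limits involving both the drift and the field strength are given in \cite{ARBR}. Lloyd and Montangero \cite{LM} bounded the control time by counting the information in a pulse of given bandwidth and resolution. Rabi-like transfer in random matrix systems was described by Takami and Fujisaki \cite{TF}. The cost of fast controls is a classical question for linear systems \cite{Seidman}. Here neither bandwidth nor resolution is restricted, and the upper and lower bounds agree asymptotically. The constant matters because it sits in the exponent: knowing $\tau_{SS}(L)$ up to a constant factor would determine $\mathcal C(T)$ only up to a power.

There are two main difficulties. First, a finite piece of the orbit $e^{\theta B}$ is very far from dense in the torus. Lemma \ref{LEM_transfer} compares the two, down to events of exponentially small measure, at the price of discarding a few coordinates. Second, the instantaneous speed is not bounded by $\sqrt{v_d\ln L/d}$, since the free evolution is already much faster. Section \ref{SEC_lower} shows by a recursion on volumes that the fast directions are too few to help.

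Several ingredients are borrowed. We discretize controls by Maurey's sampling argument \cite{Pisier}, in the form used for random product formulas \cite{Campbell}. The integration by parts in Lemma \ref{LEM_MD} is the Stein kernel method, see \cite{NV}. Proposition \ref{PRO_crude} is related to restricted isometry bounds for random Fourier matrices \cite{RV}, and Lemma \ref{LEM_frames} is an uncertainty relation in the sense of \cite{FHS}. Charging only for exceptional steps is in the spirit of \cite{KW}. Lemma \ref{LEM_shear} is a piecewise constant instance of a nonlinear Gaussian change of variables \cite{Ramer}.

\subsubsection{Content of the paper}

Section \ref{SEC_prelim} normalizes the problem and collects estimates on the conjugated drift and on quadratic forms in random phases. Section \ref{SEC_speed} computes the speed available along the orbit of the control operator. Section \ref{SEC_time} proves Theorems \ref{THE_time} and \ref{THE_fidelity} and Corollary \ref{COR_cost}. Section \ref{SEC_universal} proves Theorem \ref{THE_universal} and can be read independently.

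\section{Mathematical Framework and Preliminaries}\label{SEC_prelim}

\subsection{Normalization and notation}

Inner products are antilinear in the first variable. Products of vectors are taken coordinatewise. For $S\subset\{1,\dots,d\}$, the coordinate projection is $\Pi_S$, and $x_S=\Pi_Sx$. We write $\mathbb D(r)=\{x\in\mathbb C^d:\|x\|_\infty\le r\}$. Set
\[
H=v_d^{-1/2}P^\dagger\diag(\lambda_k-\bar\lambda_d)P,\qquad \Omega=\diag(\omega_j).
\]
Then $\operatorname{tr}H=0$, $\|H\|_{HS}^2=d$ and $\|H\|\le\ell$.

We pass to the eigenbasis of $B$, remove the global phase $e^{i\bar\lambda_dt}$, and measure time in units of $v_d^{-1/2}$. The system becomes $\dot\psi=i(H+u\Omega)\psi$, with the same budget. Put
\[
Z_\theta=e^{i\theta\Omega},\qquad z(\theta)=(e^{i\theta\omega_j})_j\in\mathbb T^d,\qquad H_\theta=Z_\theta^\dagger HZ_\theta .
\]
With $\theta(t)=\int_0^tu\in[-L,L]$, we have
\begin{equation}\label{EQ_interaction}
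\psi(t)=Z_{\theta(t)}\phi(t),\qquad\dot\phi=iH_{\theta(t)}\phi .
\end{equation}

In Sections \ref{SEC_prelim} to \ref{SEC_time}, $d$ is large and
\[
p=\ln L,\qquad\beta=\sqrt{p/d},\qquad N=e^{\sqrt p}.
\]
We only use $\frac12\ell^{C_0}\le p\le2d\ell^{-C_0}$, so $L$ may be multiplied by a fixed power of $d$. The letters $c,C$ denote positive absolute constants. Exponents written $O(1)$ are absolute and do not depend on $C_0$. We choose $C_0$ last, so that all the quantities $\ell^{O(1)}/\sqrt p$ and $\ell^{O(1)}\beta$ that occur tend to zero. Note that $N=L^{o(1)}$ and that $N$ exceeds every fixed power of $d$.

By Assumption \ref{ASS_B} and a union bound, with probability tending to $1$,
\begin{equation}\label{EQ_gaps}
d^{-\kappa-5}\le|\omega_j|\le d^\kappa,\qquad|\omega_j+\omega_k-\omega_{j'}-\omega_{k'}|\ge d^{-\kappa-5}\quad\text{if }\{j,k\}\ne\{j',k'\}.
\end{equation}
Divide $[-L,L]$ into equal \emph{cells} of length between $d^{-\kappa-4}$ and $d^{-\kappa-3}$, and let $\Theta$ be the set of their midpoints. Then $|\Theta|\le L^2$. Under \eqref{EQ_gaps}, $H_\theta$ and $Z_\theta$ vary by at most $d^{-2}$ on each cell.

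We use the following concentration inequalities, see \cite[Theorem 5.17]{Meckes} and \cite{Ledoux}. A real $\Lambda$-Lipschitz function deviates from its mean, or from its median, by more than $r$ with probability at most $Ce^{-cdr^2/\Lambda^2}$ on the sphere and on $U(d)$ with the Hilbert--Schmidt distance. On a torus $\mathbb T^n$ with its flat Euclidean metric, the bound is $Ce^{-cr^2/\Lambda^2}$.

\subsection{The conjugated drift}

\begin{lemma}\label{LEM_sparse}
Let $M(P)$ be a matrix that is a $\Lambda$-Lipschitz function of $P$, from the Hilbert--Schmidt norm to the operator norm. For every integer $1\le s\le d$, with probability at least $1-d^{-s}$,
\[
\max_{|S|,|S'|\le s}\|\Pi_{S'}(M-\mathbb EM)\Pi_S\|\le C\Lambda\sqrt{s\ln d/d}.
\]
\end{lemma}

\begin{proof}
It suffices to consider the at most $d^{2s}$ pairs of sets of size $s$. For each pair, the norm is at most twice the maximum of $|\langle y',(M-\mathbb EM)y\rangle|$ over two $\frac14$-nets of unit vectors, each of size at most $9^{2s}$. Apply concentration on $U(d)$ and a union bound.
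\end{proof}

\begin{definition}
A unit vector $x$ is \emph{delocalized} if $\dist(x,\mathbb D(\ell^{30}/\sqrt d))\le\ell^{-4}$. A unit vector $\varphi$ is \emph{typical} if its projection $\varphi^\flat$ on $\mathbb D(\ell/\sqrt d)$ satisfies $\|\varphi-\varphi^\flat\|\le\ell^{-4}$ and
\[
\|\varphi^\flat\cdot Hy\|^2\le(1+\ell^{-1})\|y\|^2/d
\]
for every $y$ with at most $d\ell^{-12}$ nonzero coordinates.
\end{definition}

\begin{lemma}\label{LEM_H}
With probability tending to $1$, the following statements hold.
\begin{enumerate}
\item[(a)] $\|\Pi_{S'}H\Pi_S\|\le\ell^2\sqrt{s/d}$ whenever $|S|,|S'|\le s$.
\item[(b)] For all $a,b\in\mathbb C^d$,
\[
\Big|\sum_{j\ne k}|H_{jk}|^2a_jb_k-\frac1d\sum_ja_j\sum_kb_k\Big|\le C\ell\sqrt d\,\|a\|_\infty\|b\|_\infty .
\]
\item[(c)] $\sigma\{\varphi\text{ is not typical}\}\le\exp(-d\ell^{-12})$.
\end{enumerate}
\end{lemma}

\begin{proof}
The map $P\mapsto H$ is $2\ell$-Lipschitz for the Hilbert--Schmidt norm, and $\mathbb EH=0$. So (a) follows from Lemma \ref{LEM_sparse} and a sum over $s$.

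For $j\ne k$ we have $\mathbb E|H_{jk}|^2=d/(d^2-1)$, see \cite[Section 2.2]{CM}. Hence $\mathbb EH_{jj}^2=1/(d+1)$. By convexity, it is enough to prove (b) for $a,b\in\{0,1\}^d$. The expression inside the modulus then has mean $O(1)$, and it is $4\ell\sqrt d$-Lipschitz in $P$ because $\|H\|_{HS}=\sqrt d$. Concentration and a union bound over the $4^d$ pairs give (b).

For (c), fix $\varphi$ and let $M=dH\diag(|\varphi^\flat_k|^2)H$. This matrix is $4\ell^4$-Lipschitz in $P$. Its mean is diagonal, with entries at most $d^2/(d^2-1)$. By Lemma \ref{LEM_sparse} with $s=\lceil d\ell^{-12}\rceil$, the second condition of typicality fails with probability at most $d^{-s}$. The function $\varphi\mapsto\|\varphi-\varphi^\flat\|$ is $1$-Lipschitz with median zero, so the first condition fails on a set of measure at most $C\exp(-cd\ell^{-8})$. Fubini's theorem and Markov's inequality give (c).
\end{proof}

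Let $H^\circ$ be the off-diagonal part of $H$. For $x,\xi\in\mathbb C^d$ and $z\in\mathbb T^d$, define
\[
Y_{x,\xi}(z)=\RE\langle z\xi,iH^\circ(zx)\rangle .
\]
By (a), $\|H-H^\circ\|\le\ell^2/\sqrt d$. Therefore, uniformly over unit vectors,
\begin{equation}\label{EQ_Y}
\RE\langle\xi,iH_\theta x\rangle=Y_{x,\xi}(z(\theta))+o(\beta).
\end{equation}
The left-hand side is the velocity of the state $x$ in the direction $\xi$.

We have $Y_{x,\xi}(z)=\langle z,Kz\rangle$, where $K_{jk}=\frac i2H^\circ_{jk}(\bar\xi_jx_k-\bar x_j\xi_k)$. This matrix is Hermitian, and $\|K\|\le2\ell\|x\|_\infty\|\xi\|_\infty$. Suppose that $x,\xi\in\mathbb D(\ell^{30}/\sqrt d)$ and that $z$ is uniform on $\mathbb T^d$. Expanding $|K_{jk}|^2$ and using (b) gives
\begin{equation}\label{EQ_variance}
2d\Var Y_{x,\xi}=2d\|K\|_{HS}^2=\|x\|^2\|\xi\|^2-\RE\big(\langle\xi,x\rangle^2\big)+o(1).
\end{equation}

\subsection{Moderate deviations on the torus}

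The symbols $\sE$ and $\sP$ refer to the uniform measure on $\mathbb T^d$. We write $\sE_S$ and $\sP_S$ when only the coordinates in $S$ are integrated.

\begin{lemma}\label{LEM_MD}
Let $1\le\Lambda\le\ell^{O(1)}$. Let $K$ be Hermitian with zero diagonal, and let $h\in\mathbb C^d$, with $\|K\|+\|h\|_\infty\le\Lambda/d$. Set
\[
Y(z)=2\RE\langle z,h\rangle+\langle z,Kz\rangle,\qquad e(z)=\dist\big(Kz+h,\mathbb D(\ell\Lambda/d)\big),\qquad\delta=\frac1{\ell\Lambda\sqrt d}.
\]
For fixed $\epsilon\in(0,1)$ and large $d$:
\begin{enumerate}
\item[(a)] $\sP(e>\delta)\le L^{-2}$;
\item[(b)] if $2d\Var Y\le1+o(1)$, then $\sP(Y\ge(1+\epsilon)\beta)\le L^{-1-\epsilon}$;
\item[(c)] if $1-o(1)\le2d\Var Y\le3$, then $\sP(Y\ge(1-\epsilon)\beta)\ge L^{-1+\epsilon}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a set \emph{negligible} if its measure is at most $C\exp(-cd(\ell\Lambda)^{-4})$. Let $w=Kz+h$, and let $w^\flat$ be its projection on $\mathbb D(\ell\Lambda/d)$. The function $e=\|w-w^\flat\|$ is $(\Lambda/d)$-Lipschitz. The rows of $K$ have norm at most $\Lambda/d$, so Hoeffding's inequality shows that $e$ has median zero. Hence $\{e>\delta\}$ is negligible, which proves (a).

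The derivative of $Y$ in the $j$-th angle is $2\IM(\bar z_jw_j)$. Thus $\|\nabla Y\|\le2\Lambda/\sqrt d$, and $\|\nabla Y\|$ differs by at most $2e$ from $2\|\IM(\bar zw^\flat)\|$. The latter function is $(4\ell\Lambda/d)$-Lipschitz, so it is within $\delta$ of a constant outside a negligible set. It follows that, outside a negligible set,
\begin{equation}\label{EQ_gradient}
\|\nabla Y\|^2=\sE\|\nabla Y\|^2+O(1/(\ell d)).
\end{equation}

Let $Y_1$ and $Y_2$ be the linear and quadratic parts of $Y$. They are eigenfunctions of the Laplacian, with eigenvalues $-1$ and $-2$. Integration by parts gives $\sE[Ye^{bY}]=b\,\sE[\Gamma e^{bY}]$ and $\sE\Gamma=\Var Y$, where
\[
\Gamma=\nabla Y\cdot\nabla(Y_1+\tfrac12Y_2)=\|\nabla(Y_1+\tfrac34Y_2)\|^2-\tfrac1{16}\|\nabla Y_2\|^2 .
\]
Estimate \eqref{EQ_gradient} applies to both terms. So $\Gamma=\Var Y+o(1/d)$ outside a negligible set, and $|\Gamma|\le4\Lambda^2/d$ everywhere.

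Let $\Psi(b)=\ln\sE e^{bY}$. Then $\Psi'(b)/b$ is the mean of $\Gamma$ under the tilted measure $e^{bY-\Psi(b)}\sP$. In particular $0\le\Psi(b)\le2\Lambda^2b^2/d$. For $b=O(\sqrt{pd})$, the Cauchy--Schwarz inequality bounds the tilted measure of a negligible set by
\[
C\exp\big(O(\Lambda^2p)-cd(\ell\Lambda)^{-4}\big)=o(\Lambda^{-2}).
\]
Therefore, for every fixed real $s$,
\[
\frac1p\ln\sE\,e^{psY/\beta}=\frac{s^2}4\cdot2d\Var Y+o(1).
\]
Markov's inequality with $s=2$ gives (b). For (c), pass to any subsequence along which $2d\Var Y\to\gamma\in[1,3]$. By the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ}, $Y/\beta$ satisfies a large deviation principle with speed $p$ and rate $y^2/\gamma$. Since $(1-\epsilon)^2/\gamma<1-\epsilon$, (c) follows.
\end{proof}

\section{The speed available along the orbit of the control operator}\label{SEC_speed}

Let $\mathcal M$ be the set of probability densities on $[-L,L]$ that are bounded by $1/N$. For a real function $Y$ on $\mathbb T^d$, set
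\[
\sM(Y)=\sup_{\mu\in\mathcal M}\int_{-L}^LY(z(\theta))\,\mu(\theta)\,d\theta .
\]
This is the mean of the largest values of $Y$ along the orbit, taken over a set of length $N$. The functional $\sM$ is monotone and sublinear.

In this section we fix $H$ satisfying the conclusions of Lemma \ref{LEM_H}. Probabilities refer to $\omega$.

\subsection{From the torus to the orbit}

\begin{lemma}[Transference]\label{LEM_transfer}
Let $\Phi:\mathbb T^d\to[0,1]$ be a deterministic function whose square root is $d^2$-Lipschitz. For $S\subset\{1,\dots,d\}$, put
\[
m(S)=\int_{-L}^L(\sE_S\Phi)(z(\theta))\,d\theta .
\]
Fix a set $I$ and an integer $n\ge1$. With probability at least $1-N^{-n/4}$, there is $S\subset I$ with $|S|<n$ and
\[
\frac12\le\frac{m(S)+\sqrt N}{m(I)+\sqrt N}\le2 .
\]
\end{lemma}

\begin{proof}
Start from $S=I$ and examine the indices $j\in I$ in increasing order. Remove $j$ from $S$ if
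\begin{equation}\label{EQ_test}
|m(S\setminus\{j\})-m(S)|\le\frac{m(S)+\sqrt N}{2d},
\end{equation}
and keep it otherwise. The final set satisfies the required inequalities, because $(1\pm\frac1{2d})^d\in[\frac12,2]$. It remains to bound its size.

At step $j$, condition on the eigenvalues indexed outside $I$ and on those already examined. These determine the current set $S$. Expanding in a Fourier series in $z_j$, we can write
\[
(\sE_{S\setminus\{j\}}\Phi)(z(\theta))=\sum_{k\in\mathbb Z}c_k(\theta)e^{ik\theta\omega_j}.
\]
The functions $c_k$ are also determined by the conditioning, and $\int_{-L}^Lc_0=m(S)$. Since $|\partial_j\Phi|^2\le4d^4\Phi$, Parseval's identity and Jensen's inequality give $\sum_kk^2|c_k|^2\le4d^4c_0$. By Plancherel's theorem in the variable $\omega_j$, followed by the Cauchy--Schwarz inequality,
\[
\|m(S\setminus\{j\})-m(S)\|_{L^2(d\omega_j)}\le\sum_{k\ne0}\sqrt{\frac{2\pi}{|k|}}\,\|c_k\|_{L^2(-L,L)}\le Cd^2\sqrt{m(S)} .
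\]
The conditional density of $\omega_j$ is at most $d^\kappa$. Hence \eqref{EQ_test} fails with conditional probability at most
\[
\frac{Cd^{\kappa+6}m(S)}{(m(S)+\sqrt N)^2}\le\frac{Cd^{\kappa+6}}{\sqrt N}.
\]
The probability that at least $n$ indices are kept is thus at most $d^n(Cd^{\kappa+6}/\sqrt N)^n\le N^{-n/4}$.
\end{proof}

\begin{corollary}\label{COR_transfer}
Let $Y$ be a deterministic real $d$-Lipschitz function with $|Y|\le d$, and let $a\ge0$. Suppose that $\sP_I(Y\ge a)\le1/L$ for every value of the coordinates outside $I$. With probability at least $1-N^{-n/4}$, there is $S\subset I$ with $|S|<n$ and $\sM(\sE_SY)\le a+3/d$.
\end{corollary}

\begin{proof}
Apply Lemma \ref{LEM_transfer} to $\Phi=\min(1,d(Y-a)_+)^2$. We have $m(I)\le2$, hence $m(S)\le2\sqrt N$. Wherever $\sE_SY\ge a+2/d$, we have $\sE_S\Phi\ge\sP_S(Y\ge a+1/d)\ge d^{-2}$. So this happens on a set of $\theta$ of length at most $2d^2\sqrt N$. That set contributes at most $2d^3/\sqrt N\le1/d$ to $\sM(\sE_SY)$.
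\end{proof}

\subsection{A bound valid in all directions}

\begin{proposition}\label{PRO_crude}
With probability tending to $1$, for all $x,\xi\in\mathbb C^d$,
\[
\sM(|Y_{x,\xi}|)\le C\ell^3\beta\,\|x\|\,\|\xi\| .
\]
\end{proposition}

\begin{proof}
For disjoint sets $I,I'$, let $G_{I,I'}(z)=\langle z_{I'},Hz_I\rangle$. Let $M^*$ be the maximum of $\sM(|G_{I,I'}|)/\sqrt{|I||I'|}$ over nonempty disjoint pairs. By symmetry we may assume that $s=|I|\ge|I'|$.

Given $z_{I'}$, the function $G_{I,I'}/\sqrt{|I||I'|}$ is linear in $z_I$. By Lemma \ref{LEM_H}(a), its coefficient vector has norm at most $\ell^2/\sqrt d$. By Hoeffding's inequality, its modulus is at least $3\ell^2\beta$ with $\sP_I$-probability at most $4e^{-9p/4}\le1/L$.

Apply Corollary \ref{COR_transfer} to this modulus, with $n=\lceil s/4\rceil$. It fails with probability at most $N^{-s/16}$, and there are at most $(d+1)^{2s}$ pairs with a given $s$. So, with probability tending to $1$, it applies to every pair and provides $S\subset I$ with $|S|\le s/4$. Now $|G_{I\setminus S,I'}|=|\sE_SG_{I,I'}|\le\sE_S|G_{I,I'}|$. Therefore
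\[
\sM(|G_{I,I'}|)\le\sM(|G_{I\setminus S,I'}|)+\sM(|G_{S,I'}|)\le\big(4\ell^2\beta+\tfrac12M^*\big)\sqrt{|I||I'|},
\]
which gives $M^*\le8\ell^2\beta$.

We now pass to general vectors. The matrix $H^\circ$ is four times the average of $\Pi_{J^c}H\Pi_J$ over all subsets $J$, so we may assume that $x$ and $\xi$ have disjoint supports. If $x_1\ge\dots\ge x_d\ge x_{d+1}=0$, then $x=\sum_k(x_k-x_{k+1})\mathbf 1_{\{1,\dots,k\}}$, and
\[
\sum_k(x_k-x_{k+1})\sqrt k=\sum_kx_k(\sqrt k-\sqrt{k-1})\le\sqrt{1+\ln d}\,\|x\| .
\]
Split a complex vector $x$ into real and imaginary, positive and negative parts. It is then a combination of normalized indicators of subsets of its support, with coefficients whose moduli sum to at most $4\sqrt{1+\ln d}\,\|x\|$. Decomposing both $x$ and $\xi$ in this way gives $\sM(|Y_{x,\xi}|)\le CM^*\|x\|\|\xi\|\ln d$.
\end{proof}

In particular, for vectors in the unit ball,
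\begin{equation}\label{EQ_stability}
\|x-x'\|+\|\xi-\xi'\|=O(\ell^{-4})\quad\Longrightarrow\quad\sM(Y_{x,\xi})=\sM(Y_{x',\xi'})+o(\beta).
\end{equation}
This will allow us to ignore the coordinates discarded by Lemma \ref{LEM_transfer}.

\subsection{The exact speed}

\begin{proposition}\label{PRO_sharp}
Fix $\epsilon\in(0,1/10)$. With probability tending to $1$, the following statements hold.
\begin{enumerate}
\item[(a)] If $\varphi$ is typical, $\|\xi\|=1$ and $\langle\xi,\varphi\rangle=0$, then $\sM(Y_{\varphi,\xi})\le(1+3\epsilon)\beta$.
\item[(b)] If $x$ and $\xi$ are delocalized and $\RE\langle\xi,x\rangle=0$, then $\sM(Y_{x,\xi})\ge(1-3\epsilon)\beta$.
\end{enumerate}
\end{proposition}

\begin{proof}
Each of the two sets of pairs is independent of $\omega$ and contains a $(1/d)$-net of size at most $e^{Cd\ln d}$. By \eqref{EQ_stability}, it suffices to treat the pairs of these nets, with $2\epsilon+o(1)$ in place of $3\epsilon$. We take $n=\lceil d\ell^2/\sqrt p\rceil$. Then $N^{-n/4}\le e^{-d\ell^2/4}$, so Lemma \ref{LEM_transfer} and Corollary \ref{COR_transfer} can be applied to all pairs of the nets at once. Since $C_0$ is large, $n/d$ is smaller than any of the negative powers of $\ell$ needed below.

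\emph{Proof of (a).} Let $J=\{j:|\xi_j|>\ell^6/\sqrt d\}$, let $I=J^c$, and let $x=\varphi^\flat_I$. Then $|J|\le d\ell^{-12}$ and $\|x-\varphi\|\le2\ell^{-4}$. Fix an arbitrary value of $z_J$ and put $y=z\xi_J$. As a function of $z_I$,
\[
Y_{x,\xi}(z)=\RE\Big(i\sum_{k\in I}\overline{(Hy)_k}\,x_kz_k\Big)+Y_{x,\xi_I}(z).
\]

Let $J'=\{k:|(Hy)_k|>\ell^7/\sqrt d\}$. Then $|J'|\le d\ell^{-12}$, and $\|(Hy)_{J'}\|\le\ell^{-4}$ by Lemma \ref{LEM_H}(a). The terms of the linear sum with $k\in J'$ therefore have a coefficient vector of norm at most $\ell^{-3}/\sqrt d$. By Hoeffding's inequality, they contribute more than $\epsilon\beta$ with probability at most $L^{-2}$.

The remaining terms form a function to which Lemma \ref{LEM_MD} applies. Its linear part has variance at most
\[
\tfrac12\|\varphi^\flat\cdot Hy\|^2\le(1+o(1))\|\xi_J\|^2/(2d),
\]
because $\varphi$ is typical. Since $\langle\xi_I,x\rangle=\langle\xi,x\rangle=o(1)$, formula \eqref{EQ_variance} bounds the variance of its quadratic part by $(\|\xi_I\|^2+o(1))/(2d)$. The two parts are uncorrelated, so the total variance is at most $(1+o(1))/(2d)$.

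By Lemma \ref{LEM_MD}(b), we obtain $\sP_I(Y_{x,\xi}\ge(1+2\epsilon)\beta)\le1/L$ for every $z_J$. Corollary \ref{COR_transfer} provides $S\subset I$ with $|S|<n$ and
\[
\sM(Y_{x_{S^c},\xi_{S^c}})=\sM(\sE_SY_{x,\xi})\le(1+2\epsilon)\beta+3/d .
\]
Both $\|x_S\|$ and $\|\xi_S\|$ are at most $\ell^6\sqrt{n/d}\le\ell^{-4}$, so \eqref{EQ_stability} completes the proof of (a).

\emph{Proof of (b).} By \eqref{EQ_stability}, we may replace $x$ and $\xi$ by their projections on $\mathbb D(\ell^{30}/\sqrt d)$. Write $Y=Y_{x,\xi}=\langle z,Kz\rangle$. By \eqref{EQ_variance},
\[
2d\Var Y=1+|\langle\xi,x\rangle|^2+o(1).
\]
Use the notation of Lemma \ref{LEM_MD} with $h=0$ and $\Lambda=2\ell^{61}$. Set $a=(1-\epsilon)\beta-1/d$ and
\[
\Phi=\big[\min(1,d(Y-a)_+)\,\min(1,(2-e/\delta)_+)\big]^2 .
\]
Parts (a) and (c) of that lemma give $\sE\Phi\ge\frac12L^{-1+\epsilon}$. Lemma \ref{LEM_transfer} with $I=\{1,\dots,d\}$ then provides $S$ with $|S|<n$ and $m(S)\ge L^\epsilon/3$.

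We claim that $\sE_S\Phi\le1/L$ wherever $\sE_SY\le a-\epsilon\beta$. Fix $z_{S^c}$ and consider the fibre obtained by varying $z_S$. We may assume that $\Phi$ does not vanish identically on it. Then $e\le2\delta$ at one point of the fibre, and $e\le2\delta+2\Lambda\sqrt n/d$ on all of it. Consequently
\[
\|(Kz)_S\|\le e(z)+\ell\Lambda\sqrt n/d=o(d^{-1/2})
\]
on the fibre, so $Y$ is $o(d^{-1/2})$-Lipschitz there. Concentration gives $\sP_S(Y\ge\sE_SY+\epsilon\beta)\le1/L$, which proves the claim.

It follows that $(\sE_SY)(z(\theta))>a-\epsilon\beta$ on a set of $\theta$ of length at least $L^\epsilon/3-2\ge N$. Hence $\sM(Y_{x_{S^c},\xi_{S^c}})\ge a-\epsilon\beta$. Since $\ell^{30}\sqrt{n/d}\le\ell^{-4}$, we conclude by \eqref{EQ_stability}.
\end{proof}

\section{Time estimates}\label{SEC_time}

Fix $\alpha>0$ and a small $\epsilon>0$. We work on the event where \eqref{EQ_gaps} and the conclusions of Lemma \ref{LEM_H} and Propositions \ref{PRO_crude} and \ref{PRO_sharp} hold. In normalized units, the time in Theorem \ref{THE_fidelity} is $T=\alpha/\beta$.

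\subsection{Lower bound}\label{SEC_lower}

\begin{proof}[Proof of Theorem \ref{THE_fidelity}(2)]
There is nothing to prove if $\alpha\ge\pi/2$. Otherwise, take $\epsilon$ so small that $\alpha^*:=\epsilon+(1+5\epsilon)\alpha\le\pi/2-\epsilon$. Fix $\psi$, and set
\[
h=\beta\ell^{-3},\qquad n^*=\lfloor T/h\rfloor\le2\ell^3d/p,\qquad U_\theta=e^{ihH_\theta}.
\]
Define finite sets by $\mathcal R_0=\{\psi\}$ and $\mathcal R_{n+1}=\mathcal R_n\cup\bigcup_{\theta\in\Theta}U_\theta\mathcal R_n$.

\emph{Step 1: discretization.} We show that every reachable state lies within $o(1)$ of $\bigcup_{\theta\in\Theta}Z_\theta\mathcal R_{n^*}$. Take an admissible control of duration at most $T$ and cut time into intervals of length $h$. The last, incomplete interval moves the solution $\phi$ of \eqref{EQ_interaction} by at most $\ell h=o(1)$.

In each complete interval, independently, choose a uniform random time $t$, and let $\theta\in\Theta$ be the midpoint of the cell containing $\theta(t)$. By a first-order expansion, the mean of $U_\theta$ differs from the propagator of \eqref{EQ_interaction} on that interval by $O(\ell^2h^2+hd^{-2})$.

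Let $\tilde\phi\in\mathcal R_{n^*}$ be the result of applying these random unitaries to $\psi$, and let $\phi$ be the true state after the complete intervals. Independence and telescoping give
\[
\|\mathbb E\tilde\phi-\phi\|=O(T\ell^2h+Td^{-2})=O(1/\ell).
\]
Hence $\mathbb E\|\tilde\phi-\phi\|^2=2-2\RE\langle\phi,\mathbb E\tilde\phi\rangle=O(1/\ell)$, and some realization of $\tilde\phi$ is within $o(1)$ of $\phi$. Rounding the final factor $Z_{\theta(t)}$ to the grid adds an error of at most $d^{-2}$.

\emph{Step 2: few steps are fast.} Let $\varphi$ be typical, and let $\xi$ be a unit vector orthogonal to $\varphi$. Call $\theta\in\Theta$ \emph{fast} for $(\varphi,\xi)$ if $\RE\langle\xi,iH_\theta\varphi\rangle>(1+4\epsilon)\beta$. By \eqref{EQ_Y}, $Y_{\varphi,\xi}(z(\cdot))>(1+3\epsilon)\beta$ on the cell of a fast point. By Proposition \ref{PRO_sharp}(a), these cells have total length less than $N$. So there are at most $Nd^{\kappa+4}\le N^2-1$ fast points.

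\emph{Step 3: a recursion on volumes.} Put
\[
f_n(\varphi)=\max_{y\in\mathcal R_n}\arcsin|\langle y,\varphi\rangle|,\qquad V_n(r)=\sigma\{f_n\ge r\},\qquad s=(1+5\epsilon)h\beta .
\]
We claim that, for $r\ge0$ with $r+s\le\pi/2-\epsilon$,
\begin{equation}\label{EQ_recursion}
V_{n+1}(r+s)\le N^2V_n(r)+L^2\exp(-d\ell^{-12}).
\end{equation}
Consider the sets $E_\theta=\{\varphi:f_n(\varphi)\ge r+s,\ f_n(U_\theta\varphi)<r\}$. By the definition of $\mathcal R_{n+1}$,
\[
\{f_{n+1}\ge r+s\}\subset\{f_n\ge r\}\cup\bigcup_{\theta\in\Theta}U_\theta E_\theta .
\]
Each $U_\theta$ preserves $\sigma$, and each $E_\theta$ is contained in $\{f_n\ge r\}$. In view of Lemma \ref{LEM_H}(c), it is enough to show that a typical $\varphi$ belongs to at most $N^2-1$ of the sets $E_\theta$.

Let $\varphi$ be typical with $f_n(\varphi)\ge r+s$, and let $y$ attain the maximum defining $f_n(\varphi)$. After multiplying $y$ by a phase, write $y=m\varphi-\sqrt{1-m^2}\,\xi$, where $m\ge\sin(r+s)$ and $\xi$ is a unit vector orthogonal to $\varphi$. If $\theta$ is not fast for $(\varphi,\xi)$, then
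\begin{align*}
\RE\langle y,U_\theta\varphi\rangle
&\ge m-(1+4\epsilon)h\beta\sqrt{1-m^2}-\ell^2h^2\\
&\ge\sin(r+s)-(1+4\epsilon)h\beta\cos(r+s)-h\beta/\ell\\
&\ge\sin r+(\epsilon\sin\epsilon-1/\ell)h\beta\ \ge\ \sin r .
\end{align*}
Here we used $\sin(r+s)-\sin r\ge s\cos(r+s)$ and $\cos(r+s)\ge\sin\epsilon$. Thus $\varphi\notin E_\theta$, and Step 2 proves \eqref{EQ_recursion}.

\emph{Step 4: conclusion.} We have $V_0(\epsilon)=(\cos\epsilon)^{2(d-1)}$ and $\epsilon+n^*s\le\alpha^*$. Iterating \eqref{EQ_recursion} gives
\[
V_{n^*}(\alpha^*)\le N^{2n^*}\Big((\cos\epsilon)^{2(d-1)}+n^*L^2\exp(-d\ell^{-12})\Big).
\]
Both $2n^*\ln N\le4\ell^3d/\sqrt p$ and $\ln L$ are $o(d\ell^{-12})$. Hence $|\Theta|\,V_{n^*}(\alpha^*)\le\exp(-d\ell^{-13})$. By Step 1, outside a set of at most this measure,
\[
\sqrt{F_{T,L}(\psi,\varphi)}\le\sin\alpha^*+o(1).
\]
All estimates are uniform in $\psi$, and $\alpha^*\to\alpha$ as $\epsilon\to0$.
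\end{proof}

\subsection{Upper bound}

Proposition \ref{PRO_sharp}(b) requires both the state and the direction of motion to be delocalized. We first construct a short sequence of frames such that any given vector is delocalized in almost all of them. Let $W=e^{iH/\ell}$ and $R=\ell^{12}$. Given $\theta_1,\dots,\theta_{R\ell^4}\in[-L,L]$, set
\[
Q_r=WZ_{\theta_{r\ell^4}}\cdots WZ_{\theta_2}WZ_{\theta_1}\quad(1\le r\le R),\qquad Q_0=\Id .
\]

\begin{lemma}\label{LEM_frames}
If \eqref{EQ_gaps} holds, the $\theta_n$ can be chosen so that the following is true with probability tending to $1$ over $P$. For every unit vector $x$, the vector $Q_rx$ is delocalized for all but at most $2\ell^8$ indices $r\in\{1,\dots,R\}$.
\end{lemma}

\begin{proof}
Write $W=w\,\Id+W'$, where $w=d^{-1}\operatorname{tr}W$. Apply the inequality $\cos s\le1-s^2/3$, valid for $|s|\le2$, to the differences of the eigenvalues of $H/\ell$. This gives $|w|\le1-1/(3\ell^2)$. Let $w^*=\max_{j,k}|W'_{jk}|$. Since $W'$ has mean zero and is $2$-Lipschitz in $P$, we have $\mathbb E_P(w^*)^4\le C\ell^2/d^2$.

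First take the $\theta_n$ independent and uniform on $[-L,L]$. Expanding the fourth power and using \eqref{EQ_gaps}, we find $\mathbb E_\theta|\langle a,z(\theta)\rangle|^4\le3\|a\|^4$ for every $a\in\mathbb C^d$. Let $x_0$ be a unit vector and $x_n=WZ_{\theta_n}x_{n-1}$. For fixed $P$, the $L^4$ norm $\nu_n$ of the $j$-th coordinate of $x_n$ satisfies $\nu_n\le|w|\nu_{n-1}+2w^*$. Therefore $\nu_n\le1/d+6\ell^2w^*$ for $n\ge\ell^4$.

Applying this to each product $Q_rQ_{r'}^\dagger$ with $r>r'$, and using Jensen's inequality, we get
\[
\mathbb E_\theta\sum_{r>r'}\sum_j\big|\mathbb E_P(Q_rQ_{r'}^\dagger)_{jj}\big|^4\le\ell^{O(1)}/d .
\]
Fix $\theta_n$, independent of $P$, for which the sum is at most its mean.

The matrix $\mathbb E_P(Q_rQ_{r'}^\dagger)$ is diagonal, because it is invariant under conjugation by diagonal unitaries. Its norm is thus at most $1/(2R)$. The product $Q_rQ_{r'}^\dagger$ is $2\ell^{16}$-Lipschitz in $P$. By Lemma \ref{LEM_sparse}, with probability tending to $1$,
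\[
\|\Pi_SQ_rQ_{r'}^\dagger\Pi_{S'}\|\le1/R\qquad\text{for all }r\ne r'\text{ and }|S|,|S'|\le d\ell^{-60}.
\]

Given $x$, let $S_r$ be the set of coordinates where $Q_rx$ has modulus larger than $\ell^{30}/\sqrt d$. Then $|S_r|\le d\ell^{-60}$. The block matrix $(\Pi_{S_r}Q_rQ_{r'}^\dagger\Pi_{S_{r'}})_{r,r'}$ has norm at most $2$, so $\sum_r\|\Pi_{S_r}Q_rx\|^2\le2$. At most $2\ell^8$ terms of this sum exceed $\ell^{-8}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THE_fidelity}(1)]
We add the conclusion of Lemma \ref{LEM_frames} to our event. Let $\mathcal M_0\subset\mathcal M$ be the polytope of densities that are constant on each cell, and write $H[\mu]=\int H_\theta\,\mu(\theta)\,d\theta$. Averaging a density over the cells changes $H[\mu]$ by at most $d^{-2}$. By \eqref{EQ_Y} and Propositions \ref{PRO_crude} and \ref{PRO_sharp}(b),
\begin{equation}\label{EQ_effective}
\max_{\mu\in\mathcal M_0}\|H[\mu]\|\le C\ell^3\beta,\qquad\max_{\mu\in\mathcal M_0}\RE\langle\xi,iH[\mu]x\rangle\ge(1-4\epsilon)\beta,
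\end{equation}
where the second inequality holds for delocalized $x,\xi$ with $\RE\langle\xi,x\rangle=0$.

\emph{Step 1: the controls.} For $\mu\in\mathcal M_0$, put $\tilde\mu=(1-1/d)\mu+1/(2Ld)$. Let $\theta(t)$ follow the loop $0\to L\to-L\to0$ with speed $|u|=2d/(\ell^4\tilde\mu(\theta))$. The loop lasts $\ell^4/d$, and by \eqref{EQ_interaction} its propagator is
\[
\Id+i(\ell^4/d)H[\mu]+O(\ell^{10}/d^2).
\]
Repeating it $d$ times gives a piecewise constant control of duration $\ell^4$. By \eqref{EQ_effective}, its propagator is
\[
V(\mu)=e^{i\ell^4H[\mu]}+O(\ell^{10}/d)=\Id+i\ell^4H[\mu]+o(\ell^4\beta),
\]
and it depends continuously on $\mu$.

The matrix $W$ is the free evolution during the time $1/\ell$. The constant control $\theta d$, applied during the time $1/d$, produces $Z_\theta$ with an error of at most $\ell/d$.

A \emph{block} with parameter $\boldsymbol\mu\in\mathcal M_0^R$ applies, for $r=1,\dots,R$ in turn, the controls producing $Q_rQ_{r-1}^\dagger$ and then $V(\mu_r)$. Set $\rho=R\ell^4\beta$. The duration of a block is $(1+o(1))\rho/\beta$, independently of $\boldsymbol\mu$. Since $(\ell^3\rho)^2=o(\rho)$, the propagator $\mathcal U(\boldsymbol\mu)$ of the block satisfies, uniformly in $\boldsymbol\mu$,
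\begin{equation}\label{EQ_block}
Q_R^\dagger\,\mathcal U(\boldsymbol\mu)=\Id+i\ell^4\sum_{r=1}^RQ_r^\dagger H[\mu_r]Q_r+o(\rho).
\end{equation}

\emph{Step 2: one block fills a ball.} Fix a unit vector $x$, and let $\mathcal T_x=\{\xi:\RE\langle\xi,x\rangle=0\}$ be its tangent space. The affine map
\[
\mathcal L(\boldsymbol\mu)=i\ell^4\sum_rQ_r^\dagger H[\mu_r]Q_rx
\]
takes values in $\mathcal T_x$. For a unit $\xi\in\mathcal T_x$, both $Q_rx$ and $Q_r\xi$ are delocalized for all but $4\ell^8$ indices. Hence \eqref{EQ_effective} gives
\[
\max_{\boldsymbol\mu}\RE\langle\xi,\mathcal L(\boldsymbol\mu)\rangle\ge\ell^4\beta\big((R-4\ell^8)(1-4\epsilon)-C\ell^{11}\big)\ge(1-5\epsilon)\rho .
\]
The polytope $\mathcal L(\mathcal M_0^R)$ therefore contains the ball $\mathbb B\subset\mathcal T_x$ with center $0$ and radius $(1-5\epsilon)\rho$. Triangulate this polytope, choose a preimage of each vertex, and extend affinely. This gives a continuous right inverse $y\mapsto\boldsymbol\mu(y)$ of $\mathcal L$.

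For $y\in\mathbb B$, let $G(y)$ be the orthogonal projection of $Q_R^\dagger\mathcal U(\boldsymbol\mu(y))x$ on $\mathcal T_x$. By \eqref{EQ_block}, $\|G(y)-y\|\le\epsilon\rho$. If $y_0\in\mathcal T_x$ and $\|y_0\|\le(1-6\epsilon)\rho$, the continuous map $y\mapsto y_0+y-G(y)$ sends $\mathbb B$ into itself. By Brouwer's theorem, $G$ takes the value $y_0$. Near $x$, the sphere is a graph over $\mathcal T_x$. So one block steers $x$ exactly to every point within geodesic distance $(1-6\epsilon)\rho$ of $Q_Rx$.

\emph{Step 3: concatenation.} Since $Q_R$ is an isometry, $n$ blocks steer $x$ to every point within geodesic distance $n(1-6\epsilon)\rho$ of $Q_R^nx$. Take $n=\lfloor(1-\epsilon)\alpha/\rho\rfloor$, and precede the blocks by one pulse $Z_\theta$ of duration $1/d$. The total duration is at most $T$. It does not depend on the parameters, so the global phase removed in Section \ref{SEC_prelim} can be absorbed into the target $\varphi$.

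By \eqref{EQ_gaps}, the average of $Z_\theta$ over $[-L,L]$ has norm $o(1)$. We can thus choose $\theta$ with $\RE\langle\varphi,Q_R^nZ_\theta\psi\rangle\ge-o(1)$. The center of the reachable ball is then within distance $\pi/2+o(1)$ of $\varphi$. Hence we reach a state at distance at most
\[
\big(\pi/2-(1-8\epsilon)\alpha\big)_+
\]
from $\varphi$. For small $\epsilon$, this gives the claimed fidelity, and exact transfer when $\alpha>\pi/2$.

The control contains $nR=O(1/(\ell^4\beta))$ stages, each of $L^1$ norm at most $5Ld$. It satisfies $\int|u|\,dt\le Ld^2$ and, in normalized units, $|u|\le Ld^2$. Running the argument with $L/d^2$ in place of $L$ changes $\beta$ by a factor $1+o(1)$ and completes the proof.
\end{proof}

\subsection{Control time and cost}

\begin{proof}[Proof of Theorem \ref{THE_time}]
For $\alpha>\pi/2$, Theorem \ref{THE_fidelity}(1) gives $\tau_{SS}(L)\le T$. For $\alpha<\pi/2$, Theorem \ref{THE_fidelity}(2) with $\eta<1-F_\alpha$ provides a target that cannot be reached by time $T$, so $\tau_{SS}(L)\ge T$.
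\end{proof}

\begin{proof}[Proof of Corollary \ref{COR_cost}]
Define $L_\pm$ by $\ln L_\pm=(1\pm\epsilon)\pi^2d/(4v_dT^2)$. Both budgets satisfy Assumption \ref{ASS_L}. By Theorem \ref{THE_time}, $\tau_{SS}(L_+)<T<\tau_{SS}(L_-)$ with probability tending to $1$. Since $\tau_{SS}$ is nonincreasing, $L_-\le\mathcal C(T)\le L_+$.
\end{proof}

The amplitude constraint $|u|\le L\sqrt{v_d}$ requires no further work. The controls constructed above satisfy it. Conversely, over the times considered it implies $\int|u|\,dt\le dL$, and $\ln(dL)\sim\ln L$.

\section{Arbitrary Systems: A Universal Speed Limit}\label{SEC_universal}

\subsection{Growth of the Gaussian width of the reachable set}

Identify $\mathbb C^d$ with $\mathbb R^{2d}$, with scalar product $g\cdot y$. Let $g$ be a standard Gaussian vector, with law $\gamma$. For a finite set $\mathcal R$, let $\mathsf w(\mathcal R)=\mathbb E\max_{y\in\mathcal R}g\cdot y$, and let $y^*$ be the almost surely unique maximizer.

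\begin{lemma}\label{LEM_shear}
For every finite set $\mathcal R$ and every real antisymmetric matrix $X$,
\[
\mathbb E\exp\big(g\cdot Xy^*-\tfrac12\|Xy^*\|^2\big)\le1 .
\]
\end{lemma}

\begin{proof}
Let $C_y$ be the open cone on which $y$ is the unique maximizer. The expectation equals $\sum_y\gamma(C_y-Xy)$, so it suffices to show that these translated cones are disjoint. If $g+Xy\in C_y$ and $g+Xy'\in C_{y'}$ with $y\ne y'$, then
\[
(g+Xy)\cdot(y-y')>0>(g+Xy')\cdot(y-y').
\]
Subtracting gives $X(y-y')\cdot(y-y')>0$, which contradicts antisymmetry.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THE_universal}]
After adding a scalar to $A$, we may assume that $\|A\|=\Delta$. Choose a grid $\Theta$ of at most $n_L-1$ points such that every $\theta\in[-L,L]$ has a grid point $\theta'$ with $\|B\||\theta-\theta'|\le1/(2d)$. Let $\mathcal X$ consist of $0$ and the matrices $e^{-\theta B}Ae^{\theta B}$ for $\theta\in\Theta$. These matrices are antisymmetric on $\mathbb R^{2d}$.

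For any finite set of unit vectors and any $b>0$, Lemma \ref{LEM_shear} and Jensen's inequality give $\mathbb E\max_{X\in\mathcal X}g\cdot Xy^*\le b^{-1}\ln n_L+b\Delta^2/2$. Optimizing in $b$,
\begin{equation}\label{EQ_max}
\mathbb E\max_{X\in\mathcal X}g\cdot Xy^*\le\Delta\sqrt{2\ln n_L}.
\end{equation}

Let $h=T/n$, $\mathcal R_0=\{\psi\}$ and $\mathcal R_{k+1}=\bigcup_{X\in\mathcal X}e^{hX}\mathcal R_k$. If $y^*$ is the maximizer in $\mathcal R_{k+1}$, then $e^{-hX}y^*\in\mathcal R_k$ for some $X\in\mathcal X$. Hence
\[
\max_{y\in\mathcal R_k}g\cdot y\ge g\cdot y^*-h\max_{X\in\mathcal X}g\cdot Xy^*-\tfrac12h^2\Delta^2\|g\| .
\]
Taking expectations, using \eqref{EQ_max} and summing over $k$, we obtain
\[
\mathsf w(\mathcal R_n)\le\Delta T\sqrt{2\ln n_L}+\Delta^2T^2\sqrt d/n .
\]
Let $\mathcal R_n'$ be the union of the sets $\zeta e^{\theta B}\mathcal R_n$, where $\theta\in\Theta$ and $\zeta$ is a $d$-th root of unity. There are at most $n_L^2$ such sets, all of the same width. Gaussian concentration gives $\mathsf w(\mathcal R_n')\le\mathsf w(\mathcal R_n)+2\sqrt{\ln n_L}$.

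Consider an admissible control in the interaction picture. Rounding $\theta(t)$ to the grid changes the final state by at most $(\Delta T+1/2)/d$. The rounded generator, extended by $0$ up to time $T$, is a limit in $L^1$ of $\mathcal X$-valued step functions on dyadic partitions. Rounding the global phase costs at most $\pi/d$. Therefore
\[
\sqrt{F_{T,L}(\psi,\varphi)}\le\lim_{j\to\infty}\ \max_{y\in\mathcal R'_{2^j}}\varphi\cdot y+\frac{\Delta T+4}{d},
\]
where $\mathcal R'_{2^j}$ is built with the step $T/2^j$ and increases with $j$. Integrate over $\varphi$, and use $\mathbb E\|g\|\ge\sqrt{2(d-1)}$. This proves the stated inequality.

For optimality, let $d$ be even and let $A$ have the eigenvalues $\pm i$ with equal multiplicities, so that $\Delta=v_d=1$. Take $B$, $L$ and $T$ as in Theorem \ref{THE_fidelity}, with $\alpha<\pi/2$. The two sides of the inequality converge in probability to $\sin\alpha$ and $\alpha$. Their ratio tends to $1$ as $\alpha\to0$.
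\end{proof}

\subsection{Concluding discussion}

\paragraph{Generic and designed control operators.} For a drift with two equally degenerate levels, consider budgets satisfying Assumption \ref{ASS_L} and control operators of polynomial norm. Theorem \ref{THE_universal} shows that every such operator has control time at least $(1-o(1))\sqrt{d/(v_d\ln L)}$. By Theorem \ref{THE_time}, a random operator is asymptotically within a factor $\pi/2$ of the best possible design.

\paragraph{What is not covered.} The exact law is proved only under Assumption \ref{ASS_L}. It does not cover polynomial budgets, budgets with $\ln L$ of order $d$, or the geometric and dominant spectra of \cite{CM}. For polynomial budgets, Theorem \ref{THE_universal} still applies, but the count of fast steps in \eqref{EQ_recursion} is no longer negligible. The exact constant in that range remains open.

\paragraph{Physical interpretation.} Within the regime studied here, halving the control time requires raising the budget to the fourth power, to leading order in the exponent. For $\lambda_k=k^a$, enlarging the Hilbert space shortens the unconstrained control time for every $a>0$. When $a<1/2$, however, merely keeping the control time constant requires a control whose size is exponential in $d^{1-2a}$.

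\end{document}
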